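# Quadratic Convergence of Interior Newton Steps with Nonunique Multipliers: An Obstruction and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

J.G. Liu's interior trust region algorithm IPTR builds its Newton matrix from a least squares multiplier estimate, and its analysis assumes primal nondegeneracy. We ask what becomes of the Newton step when the multipliers are not unique. Consider any cone $\{x\ge 0: Ax=0\}$ with a positive point and two extreme rays whose supports overlap. We construct a convex quadratic, with a strong minimizer at the apex, for which no step lengths make the Newton iteration Q-quadratically convergent, provided the estimates stay nonnegative and the start is off one hyperplane. The loss is an iterated logarithm: the errors cannot satisfy $e_{k+1}=O(e_k^2\log\log(1/e_k))$, while any higher power of $\log\log(1/e_k)$ is attainable from suitable starts. On an example in three variables, IPTR converges Q-superlinearly from no starting point.

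The loss disappears if the Newton point is pulled back toward a projected gradient point instead of toward the current iterate. Suppose the level set is compact and one limit point of the resulting algorithm is a strong local minimizer near which the Hessian is Lipschitz. Then the iterates converge to that point Q-quadratically, with no condition on the active constraint gradients.

**Key words:** Linear constraints, Interior algorithms, Trust region algorithms, Degeneracy, Multiplier estimates, Quadratic convergence.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b,\ \ x\ge 0,\tag{1.1}$$

where $f$ is twice continuously differentiable, $A\in\mathbb R^{m\times n}$ has full row rank, and some feasible point is *interior*, that is, positive.

Algorithm IPTR of Liu [9] has no barrier parameter and stores no dual variables. At an interior point $x$ it estimates the multipliers by least squares with weights $x_i$. The estimate defines a Newton-type trust region step and a projected gradient, which serves as a safeguard. The trust region step is allowed only when the estimates for the nearly active bounds are nonnegative. Under primal nondegeneracy and strict complementarity, the result of [9] is that the errors at a strong local minimizer satisfy $e_{k+1}\le Ce_{k-1}e_k$.

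Primal nondegeneracy fails at every vertex of an assignment polytope, and wherever a redundant bound is active. At such a point the estimate can depend on the *ratios* of the vanishing variables. This suggests a question. Does the Newton step preserve the signs of the estimate on which it depends? If not, can the algorithm restore them without losing speed?

In general the signs are not preserved. A Newton step that reduces the error from $e_k$ to $e_{k+1}$ can change the ratios by an amount of order $e_k^2/e_{k+1}$. For the convex quadratics on cones in Theorem 5.2 these changes accumulate monotonically. A superlinearly convergent Newton sequence that starts off one hyperplane can then keep its signs only if $\sum e_k^2/e_{k+1}<\infty$, which excludes quadratic convergence. This condition is sharp (Theorem 5.4). For IPTR itself, one redundant bound can destroy superlinear convergence from every start (Corollary 5.3).

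The projected gradient has the opposite effect. Along a convergent sequence, short steps in this direction steer the estimate to the multiplier whose smallest active components are largest (Lemma 3.3). We combine the two directions in one dogleg step, in which the Newton part reduces the error and the gradient part controls the ratios. With a compact level set, this gives Q-quadratic convergence to any limit point that is a strong local minimizer with a locally Lipschitz Hessian (Theorem 4.3). The global conclusions of [9] are kept under the assumptions made there. Without those assumptions we obtain global results for convex objectives and for isolated limit points (Theorem 3.6).

The Newton matrix goes back to Coleman and Li [2] and Coleman and Liu [3]. For simple bounds, where multipliers are unique, Heinkenschloss, Ulbrich and Ulbrich [5] removed strict complementarity. First order methods using the same projected gradient are analyzed in [1] and [15].

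Fast convergence with dependent constraints is known for methods that carry dual variables near a central path ([11], [20]) and for methods that project onto the feasible set [7]. For primal affine scaling on degenerate *linear* programs, Tsuchiya and Monteiro [18] obtained two-step superlinear convergence and Saigal [12] three-step quadratic convergence. We know of no Q-quadratic result for nonlinear objectives that allows nonunique multipliers in a primal interior method with least squares estimates. Nor do we know an earlier form of the obstruction.

Several ideas are borrowed. The dogleg is Powell's [10]. Tseng and Luo [16] averaged dual estimates, and Tsuchiya [17] studied degenerate faces through homogeneous problems. The multiplier in Lemma 3.3 is the centroid of Cominetti and San Martín [4], which Iusem and Monteiro [6] obtained as the limit of averaged dual iterates in convex problems. Our passage from averages to the estimates themselves is related to layered least squares [19].

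Section 2 states the algorithm. Sections 3 and 4 give its global and local convergence. Section 5 treats Newton steps without the dogleg, and Section 6 contains some remarks.

Superscripts on vectors are iteration counts and are dropped when convenient. We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The norm is Euclidean unless marked. The notation $u\equiv v$ means $u-v\in\operatorname{range}(A^T)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $a\asymp a'$ means $\kappa a\le a'\le Ca$. When $x^*$ is given, $e=\|x-x^*\|$ and $e_k=\|x^k-x^*\|$.

## 2. The Algorithm IPTR-D

For a feasible point $x^*$, let $\mathcal A=\{i:x_i^*=0\}$, let $\mathcal B$ be its complement, and put

$$\mathcal N=\{p:Ap=0,\ p_{\mathcal A}=0\},\qquad \mathcal Z=\{z:\ z\equiv\nabla f(x^*),\ z_{\mathcal B}=0\}.$$

The point $x^*$ is a KKT point if some $z\in\mathcal Z$ is nonnegative. It satisfies the *second order necessary conditions* if, in addition, $\nabla^2f(x^*)$ is positive semidefinite on $\mathcal N$. A multiplier $z\in\mathcal Z$ is *strictly complementary* if $z_{\mathcal A}>0$. We call $x^*$ a *strong local minimizer* if it has a strictly complementary multiplier and $\nabla^2f(x^*)$ is positive definite on $\mathcal N$. The set $\mathcal Z$ may have any dimension.

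### 2.1. The Multiplier Estimate and the Two Directions

For $y>0$ let

$$\Pi(y)=I-A^T(AYA^T)^{-1}AY.$$

Then $\Pi(y)v\equiv v$, $\Pi(y)A^T=0$ and $Y\Pi(y)=\Pi(y)^TY$. Moreover, $\Pi(y)v=v$ if and only if $AYv=0$.

By a theorem of Dikin, Stewart and Todd (see [13], [14]), the matrices $(AYA^T)^{-1}AY$ are bounded over all $y>0$. Hence $\Pi(y)$ is bounded, and

$$Ar=0,\quad Y^{-1}r\equiv v\quad\Longrightarrow\quad \|Y^{-1}r\|=\|\Pi(y)v\|\le C\|v\|,\tag{2.1}$$

where $C$ depends only on $A$.

At an interior point $x$, the objects of [9] are

$$g=\Pi(x)\nabla f(x),\quad \bar g=X^{1/2}g,\quad M=\nabla^2f(x)+X^{-1}|G|,\quad \psi(d)=g^Td+\tfrac12d^TMd.$$

We also write $\phi=\|Xg\|$. The projected gradient direction is $-Xg$. The trust region step $\Delta x_{tr}(\delta)$ is a solution of

$$\min\{\psi(d):Ad=0,\ \|X^{-1/2}d\|\le\delta\}.\tag{2.2}$$

For such a solution $d$ there is $\lambda\ge0$ with

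$$(M+\lambda X^{-1})d\equiv-g,\qquad M+\lambda X^{-1}\succeq0\ \text{on }\ker A,\qquad \lambda(\delta-\|X^{-1/2}d\|)=0\tag{2.3}$$

(see [8]). A *Newton direction* is a vector $d\in\ker A$ with $Md\equiv-g$. All these directions depend only on the restriction of $f$ to $\{Ax=b\}$.

### 2.2. Feasibility and Signs in IPTR

Let $\beta(d)=\sup\{\alpha:x+\alpha d\ge0\}$. Put $\tilde x_i=x_i$ if $g_i\ge0$ or $x_i>\|\bar g\|$, and $\tilde x_i=-\max(1,x_i)$ otherwise. A step of IPTR has the form

$$\gamma\min(\tau_\alpha,\sigma\beta(d))\,d,\qquad \sigma=\max\Big(\tau_\sigma,\ \frac1{1+\|\tilde Xg\|+|\psi(\Delta x_{tr})|}\Big),\tag{2.4}$$

where $0<\tau_\sigma<1<\tau_\alpha$. The damping factor $\gamma\in(0,1]$ equals $1$ when $\tilde x=x$.

The direction $d$ is either $\Delta x_{tr}$ or a positive multiple of $-Xg$. The first choice requires $\tilde x_i=x_i$ for every $x_i$ below a fixed tolerance. When $f$ is quadratic, the ratio that controls the radius equals $1$, so the radius is never reduced. We use no other features of IPTR.

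### 2.3. Statement of the Algorithm

A step length $1-\xi$ along $d$ produces the point $(1-\xi)(x+d)+\xi x$. Our main change is to replace the last $x$ by $x-tXg$. We also give the sign test a margin $t$, and we reduce $t$ whenever the dogleg is not used.

For $t\in(0,1]$, let $s_g(t)=-\tau Xg$, where $\tau$ is the largest of $t,t/2,t/4,\dots$ such that

$$\tau\|g\|_\infty\le\tfrac12,\qquad f(x-\tau Xg)\le f(x)-\tfrac\tau2\|\bar g\|^2.\tag{2.5}$$

**Algorithm IPTR-D.** Choose an interior point $x^0$, $\delta_u>0$ and $\eta,\tau_s\in(0,1)$. Set $\nu=1$. For $k=0,1,\dots$, with $x=x^k$ and $t=t_k=\nu^{-1/2}$:

1. Stop if $g=0$ and $\nabla^2f(x)\succeq0$ on $\ker A$.
2. Check the *sign test*
$$g_i\ge t\quad\text{for every } i \text{ with } x_i\le\|\bar g\|.\tag{2.6}$$
If it fails, set $s^k=s_g(t)$ and go to Step 5.
3. Compute $s_{tr}$ by Procedure TR. Let $\hat s$ be whichever of $s_{tr}$ and $s_g(1)$ gives the smaller value of $f$.
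4. Put
$$\xi=\phi/t^3,\qquad s_d=(1-\xi)\,\Delta x_{tr}(\delta_u)-\xi\,tXg.\tag{2.7}$$
Accept the dogleg, $s^k=s_d$, if $\xi\le1$, $x+s_d>0$ and
$$f(x)-f(x+s_d)\ge\tau_s\,[f(x)-f(x+\hat s)].$$
Otherwise set $s^k=\hat s$.
5. Set $x^{k+1}=x^k+s^k$. Unless the dogleg was accepted, increase $\nu$ by $1$.

**Procedure TR.** For $\delta=\delta_u,\delta_u/2,\dots$, compute $d=\Delta x_{tr}(\delta)$ and $s_{tr}=\min(1,\beta(d)/2)\,d$, until $f(x+s_{tr})-f(x)\le\eta\,\psi(s_{tr})$.

The dogleg reuses the first subproblem of Procedure TR, so it costs one function value and no linear solve.

## 3. Convergence Properties of Algorithm IPTR-D

In Sections 3 and 4 we suppose that the algorithm does not stop, and we assume:

**(A1)** The set $\mathcal L$ of feasible points with $f(x)\le f(x^0)$ is compact.

The other two assumptions of [9] appear only in Theorem 3.6(iii):

**(A2)** $AXA^T$ is nonsingular on $\mathcal L$.

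**(A3)** At every feasible point, each $z\in\mathcal Z$ has $z_i\ne0$ for all $i\in\mathcal A$.

Since $\Pi$ is bounded, (A1) alone implies that $\{g^k\}$ is bounded.

**Lemma 3.1.** *The algorithm is well defined. There is $\tau_0\in(0,1]$ such that $s_g(t)=-tXg$ at every iterate whenever $t\le\tau_0$. Moreover,*

$$f(x^k)-f(x^{k+1})\ge\kappa\,\|\bar g^k\|^2\max(t_k,\|s^k\|).\tag{3.1}$$

*Proof.* Uniformly for interior $x\in\mathcal L$ and $s\in\ker A$,

$$f(x+s)-f(x)\le\psi(s)+o(\|s\|^2).\tag{3.2}$$

At a fixed $x$ where the algorithm does not stop, small radii give $s_{tr}=\Delta x_{tr}(\delta)$ and $\psi(s_{tr})\le-\kappa\delta^2$, with $\kappa$ depending on $x$. So Procedure TR terminates.

We have $\nabla f(x)^TXg=\|\bar g\|^2$ and $\|Xg\|\le C\|\bar g\|$. Hence there is $\tau_0\in(0,1]$ such that (2.5) holds at every iterate for all $\tau\le2\tau_0$. The accepted $\tau$ is therefore at least $\min(t,\tau_0)\ge\tau_0t$.

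If the sign test fails, the decrease is at least $\frac\tau2\|\bar g\|^2$, and $\|s^k\|\le C\tau$. If it passes, the decrease is at least $\frac12\tau_s\tau_0\|\bar g\|^2$, and $\|s^k\|\le\operatorname{diam}\mathcal L$. Both cases give (3.1). ∎

**Theorem 3.2.** *We have $\bar g^k\to0$.*

*Proof.* Since $t_k\ge(k+1)^{-1/2}$, inequality (3.1) gives $\liminf\|\bar g^k\|=0$. Also

$$\|\bar g(x)\|^2=\min_w\sum_ix_i(\nabla f(x)+A^Tw)_i^2,$$

and on the interior points of $\mathcal L$ the minimizing $w$ stays in a fixed ball. So $\|\bar g\|^2$ is Lipschitz there.

Fix $\epsilon>0$. By (3.1), the steps that start where $\|\bar g\|^2\ge\epsilon$ have finite total length. Thus $\|\bar g^k\|^2$ passes from above $2\epsilon$ to below $\epsilon$ only finitely often. Together with the lower limit, this proves the theorem. ∎

The next lemma takes the place of (A2). It allows arbitrary common factors $\xi_k$, which will later absorb the Newton steps. Write $z\prec z'$ if the increasing rearrangement of $z_{\mathcal A}$ is lexicographically smaller than that of $z'_{\mathcal A}$.

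**Lemma 3.3.** *Let $\{x^k\}$ be any sequence of interior points with $x^k\to x^*$ and $\bar g^k\to0$. Suppose that*

$$x_i^{k+1}=\xi_k\,x_i^k\,\big(1-t_kg_i^k+o(t_k)\big)\qquad(i\in\mathcal A),\tag{3.3}$$

*where $\xi_k>0$, $t_k>0$, $t_k\to0$ and $\sum t_k=\infty$. Then $g^k\to\hat z$, where $\hat z\in\mathcal Z$ satisfies $z\prec\hat z$ for every other $z\in\mathcal Z$. In particular, $\hat z_{\mathcal A}>0$ if $x^*$ has a strictly complementary multiplier.*

*Proof.* Put $T_k=\sum_{j<k}t_j$ and $a^k=T_k^{-1}\sum_{j<k}t_jg^j$. The sequence $\{g^k\}$ is bounded and its limit points lie in the affine set $\mathcal Z$. The same is therefore true of $\{a^k\}$. Taking logarithms in (3.3) and summing gives

$$\log(x_i^k/x_j^k)=-T_k\,(a_i^k-a_j^k+o(1))\qquad(i,j\in\mathcal A).$$

Consider any subsequence along which $a^k\to a\in\mathcal Z$. Along it,

$$x_i^k/x_j^k\to0\quad\text{whenever } i,j\in\mathcal A \text{ and } a_i>a_j.\tag{3.4}$$

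We first identify $a$. Let $z\in\mathcal Z$ with $z\ne a$, and let $\ell=\min\{a_i:z_i\ne a_i\}$. Since $z\equiv a$,

$$\sum_{i\in\mathcal A}(z_i-a_i)x_i^k=(z-a)^T(x^k-x^*)=0.$$

If all nonzero terms with $a_i=\ell$ were positive, (3.4) would make this sum positive for large $k$. So $z_i<a_i=\ell$ for some $i$. Thus $z_{\mathcal A}$ contains every entry of $a_{\mathcal A}$ that is below $\ell$, and at least one more entry below $\ell$. Hence $z\prec a$. Only one element of $\mathcal Z$ can have this property, and we call it $\hat z$.

We next show that $g^k\to a$ along the subsequence. Let $\mathcal S=\{i\in\mathcal A:a_i\ge\ell\}$, where $\ell$ is now any entry of $a_{\mathcal A}$. The vector $x^k_{\mathcal S}=(x^k-x^*)_{\mathcal S}$ lies in the image of $\ker A$ under $p\mapsto p_{\mathcal S}$. A fixed linear right inverse of this map gives $v^k\in\ker A$ with

$$v^k_{\mathcal S}=x^k_{\mathcal S},\qquad\|v^k\|\le C\|x^k_{\mathcal S}\|.$$

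By (3.4) and $x^*_{\mathcal B}>0$, the vector $(X^k)^{-1}v^k$ tends to the indicator vector $\mathbf 1_{\mathcal S}$. It is fixed by $\Pi(x^k)$, and $\Pi$ is bounded, so $\Pi(x^k)\mathbf 1_{\mathcal S}\to\mathbf 1_{\mathcal S}$. Since $a$ is a linear combination of these indicator vectors,

$$g^k=\Pi(x^k)a+o(1)\to a=\hat z.$$

Every subsequence contains one of the kind considered, so the whole sequence converges. ∎

If $x_i>\|\bar g\|$, then $g_i^2\le\|\bar g\|^2/x_i\le\|\bar g\|$. Therefore

$$\text{the sign test implies } g_i\ge-\|\bar g\|^{1/2}\text{ for every } i.\tag{3.5}$$

**Lemma 3.4.** *If the sign test passes along a subsequence converging to $x^*$, then $x^*$ satisfies the second order necessary conditions.*

*Proof.* By (3.5) and Theorem 3.2, every limit point of $g^k$ along the subsequence is a nonnegative element of $\mathcal Z$.

Suppose that $p^T\nabla^2f(x^*)p<0$ for some $p\in\mathcal N$. Since $g^k_{\mathcal B}\to0$ along the subsequence, eventually $p^TMp\le-\kappa\,p^TX^{-1}p$. For every radius $\delta\le\delta_u$, (2.3) then gives $\lambda\ge\kappa$ and $\|X^{-1/2}d\|=\delta$.

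Apply (2.1) with $y_i=x_i/(|g_i|+\lambda)$ and $v=-g-\nabla^2f(x)d$. This gives $|d_i|\le Cx_i$, so $\alpha=\min(1,\beta(d)/2)$ is bounded away from zero. With $Q=d^T(M+\lambda X^{-1})d\ge0$,

$$\psi(\alpha d)=-\alpha(1-\tfrac\alpha2)Q-\tfrac12\alpha^2\lambda\delta^2\le-\kappa\delta^2.$$

By (3.2), Procedure TR stops at a radius bounded away from zero. So $f$ decreases by a fixed amount infinitely often, contradicting (A1). ∎

Let $\Omega$ be the set of limit points of $\{x^k\}$. The following argument is standard; compare [8].

**Lemma 3.5.** *Let $\Omega'\neq\emptyset$ be open and closed in $\Omega$. If $s^k\to0$ along every subsequence converging to a point of $\Omega'$, then $\Omega'=\Omega$.*

*Proof.* Otherwise $\Omega'$ and $\Omega\setminus\Omega'$ are a positive distance apart. Since $\operatorname{dist}(x^k,\Omega)\to0$, the sequence must jump from near the first set to near the second infinitely often. This contradicts the hypothesis. ∎

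**Theorem 3.6.** *Let $\{x^k\}$ be generated by IPTR-D under (A1).*

(i) *If $f$ is convex, every limit point is a global minimizer.*

(ii) *Every isolated limit point is a KKT point. If it has a strictly complementary multiplier, it satisfies the second order necessary conditions.*

(iii) *If (A2) and (A3) hold, every limit point satisfies the second order necessary conditions.*

*Proof.* Two facts will be used. Steps taken after a failed sign test tend to zero, by Theorem 3.2. If the test fails for all large $k$, then $t_k\to0$ and eventually

$$x_i^{k+1}=x_i^k(1-t_kg_i^k)\qquad(1\le i\le n).\tag{3.6}$$

*Proof of (i).* All limit points have the same value of $f$. If the test passes infinitely often, one of them is a KKT point by Lemma 3.4, and hence a global minimizer.

Otherwise (3.6) gives $\log x_i^k=-T_k(a_i^k+o(1))$, in the notation of Lemma 3.3. Since $\{x^k\}$ is bounded, $\liminf a_i^k\ge0$ for each $i$. For feasible $y$, convexity gives

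$$f(y)\ge f(x^j)+(g^j)^Ty-(g^j)^Tx^j,$$

and the last term tends to zero. Averaging with weights $t_j$ yields $f(y)\ge\lim f(x^k)$.

*Proof of (ii).* Let $x^*$ be an isolated limit point. By Lemma 3.4 we may assume that the test passes along no subsequence converging to $x^*$. Lemma 3.5 then gives $x^k\to x^*$, so (3.6) holds. By Lemma 3.3, $g^k\to\hat z$.

If $\hat z_i<0$ for some $i\in\mathcal A$, then $x_i^k$ eventually increases, which is impossible. So $x^*$ is a KKT point. If it had a strictly complementary multiplier, then $\hat z_{\mathcal A}>0$. Since (2.6) eventually involves only indices in $\mathcal A$, the test would then pass, contrary to our assumption.

*Proof of (iii).* Under (A2), $g$ is continuous on $\mathcal L$, and $Xg=0$ on $\Omega$. Fix $i$. By (A3),

$$\Omega'=\{x\in\Omega:g_i(x)<0\}=\{x\in\Omega:x_i=0,\ g_i(x)\le0\},$$

so $\Omega'$ is open and closed in $\Omega$. If it is nonempty, (3.5) and Lemma 3.5 give $\Omega'=\Omega$. Then $x_i^k\to0$, although (3.6) makes $x_i^k$ eventually increasing.

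Hence $g_{\mathcal A}>0$ at every limit point. If the test failed along a convergent subsequence, then $t_k\to0$, and the test would eventually pass along that subsequence. So it fails only finitely often, and Lemma 3.4 applies to every limit point. ∎

## 4. Quadratic Convergence of Algorithm IPTR-D

Throughout this section $x^*$ is a strong local minimizer, $z^*$ is a strictly complementary multiplier, and $\nabla^2f$ is Lipschitz near $x^*$. Neither (A2) nor (A3) is assumed.

Every $p\in\ker A$ can be written as

$$p=p'+p'',\qquad p'\in\mathcal N,\quad\|p''\|\le C\|p_{\mathcal A}\|.\tag{4.1}$$

Consequently, for all symmetric $H$ near $\nabla^2f(x^*)$,

$$p^THp\ge\kappa\|p\|^2-C\|p_{\mathcal A}\|^2\qquad(p\in\ker A).\tag{4.2}$$

Put $\Delta=x-x^*$ and $E(x)=\|x_{\mathcal A}\|_1+e^2$.

**Lemma 4.1.** *For feasible $x$ near $x^*$, $f(x)-f(x^*)\asymp E(x)$. If $x$ is also interior, then*

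$$\|\bar g\|^2\ge\kappa E(x),\qquad\phi\asymp e,\qquad\|g_{\mathcal B}\|\le Ce,\qquad\{i:x_i\le\|\bar g\|\}=\mathcal A.$$

*Proof.* We have $\nabla f(x^*)^T\Delta=(z^*)^Tx\asymp\|x_{\mathcal A}\|_1$. Taylor's theorem and (4.2) give the first assertion. With $\bar H=\int_0^1\nabla^2f(x^*+\tau\Delta)\,d\tau$, they also give

$$g^T\Delta=(z^*)^Tx+\Delta^T\bar H\Delta\ge\kappa E.\tag{4.3}$$

Since $g^T\Delta\le\|\bar g\|\,\|X^{-1/2}\Delta\|\le C\|\bar g\|E^{1/2}$, we obtain $\|\bar g\|^2\ge\kappa E$.

Next, $Xg=\Pi(x)^TXz^*+O(e)=O(e)$. Thus $\phi\le Ce$ and $\|g_{\mathcal B}\|\le Ce$.

For the lower bound on $\phi$, note that $X^{-1}\Delta$ is bounded, so (4.3) gives $\|x_{\mathcal A}\|_1\le C\phi$. Split $\Delta$ as in (4.1). Then

$$\kappa\|\Delta'\|^2-C\|\Delta'\|\,\|x_{\mathcal A}\|\le(\Delta')^T\bar H\Delta=(\Delta')^Tg\le C\phi\|\Delta'\|.$$

Hence $e\le C\phi$. The last assertion follows from $\kappa\|x_{\mathcal A}\|_1\le\|\bar g\|^2\le\|g\|\phi\le Ce$. ∎

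**Lemma 4.2.** *There are $\kappa_0,C>0$ with the following property. Let $t\in(0,1]$, and let $x$ be interior with $e\le\kappa_0t$ and $g_{\mathcal A}\ge t$. Then $M$ is positive definite on $\ker A$, the Newton direction $d$ equals $\Delta x_{tr}(\delta_u)$, and $r=x+d-x^*$ satisfies*

$$|r_i|\le C\,\frac et\,x_i\quad(i\in\mathcal A),\qquad\|r\|\le C\,\frac{e^2}t.\tag{4.4}$$

*Proof.* Let $H=\nabla^2f(x)$. For $i\in\mathcal A$ we have $g_i/x_i\ge1/\kappa_0$. If $\kappa_0$ is small, (4.2) gives $p^TMp\ge\kappa\|p\|^2$ on $\ker A$.

Now $Mr\equiv v:=M\Delta-g$. Since $\Delta_{\mathcal A}=x_{\mathcal A}$ and $g_{\mathcal A}>0$,

$$v_{\mathcal A}=(H\Delta)_{\mathcal A},\qquad v_{\mathcal B}=(H\Delta-g)_{\mathcal B}+O(e^2).$$

Thus $\|v\|\le Ce$, and so $\|r\|\le Ce$.

Let $y_i=x_i/g_i$ on $\mathcal A$ and $y_i=1$ on $\mathcal B$. The matrix $Y^{-1}-M$ is bounded, so $Y^{-1}r\equiv v+O(e)$. By (2.1), $\|Y^{-1}r\|\le Ce$. This is the first bound in (4.4).

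For $p\in\mathcal N$ we have $p^Tg=p^T(\nabla f(x)-\nabla f(x^*))$, so $|p^Tv|\le Ce^2\|p\|$. Split $r$ as in (4.1). The rows of $M$ indexed by $\mathcal B$ are bounded, and therefore

$$\kappa\|r'\|^2\le(r')^Tv-(r')^TMr''\le C\|r'\|\,(e^2+\|r_{\mathcal A}\|).$$

This proves the second bound. Finally, $d=r-\Delta$ satisfies $\|X^{-1/2}d\|^2\le CE<\delta_u^2$ when $\kappa_0$ is small. So $d$ is the unique solution of (2.2) with radius $\delta_u$. ∎

**Theorem 4.3.** *Assume (A1). Suppose that a limit point $x^*$ of IPTR-D is a strong local minimizer and that $\nabla^2f$ is Lipschitz near $x^*$. Then $x^k\to x^*$, and the dogleg is accepted for all large $k$. There is a constant $C$, which may depend on the sequence, such that for all large $k$*

$$e_{k+1}\le Ce_k^2,\qquad\operatorname{dist}\big(g^k,\{z\in\mathcal Z:z\ge0\}\big)\le Ce_k.$$

*Proof.* We first prove convergence. By Lemma 4.1, $x^*$ is a strict local minimizer. It is isolated in $\Omega$, because $f$ is constant there.

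A solution $d$ of (2.2) with $\delta\le\delta_u$ satisfies $\|d_{\mathcal A}\|^2\le\delta_u^2e$. Since $\psi(d)\le0$, it also satisfies $d^T\nabla^2f(x)d\le2\delta_u\|\bar g\|$. By (4.2), $d\to0$ as $x\to x^*$. The same then holds for $\hat s$ and for every step that the algorithm can accept. Lemma 3.5 gives $x^k\to x^*$.

By (3.1) and Lemma 4.1, for large $k$,

$$f(x^{k+1})-f(x^*)\le(1-\kappa t_k)\,(f(x^k)-f(x^*)).$$

Since $t_k\ge(k+1)^{-1/2}$, it follows that $e_k\le C\exp(-\kappa\sqrt k)$. Hence $e_k/t_k^3\to0$.

Consider a large $k$ at which the sign test passes. By Lemma 4.1, $g_{\mathcal A}\ge t$ and $\xi\asymp e/t^3=o(1)$. Lemma 4.2 applies, and

$$x+s_d-x^*=(1-\xi)r+\xi(\Delta-tXg).$$

From (4.4) we obtain

$$\|x+s_d-x^*\|\le C\xi e,\qquad(x+s_d)_i=\xi x_i\big(1-tg_i+O(t^2)\big)\quad(i\in\mathcal A).\tag{4.5}$$

Suppose that infinitely many iterations do not accept the dogleg. Then $t_k\to0$. At a large $k$ where the test passes, (4.5) gives $x+s_d>0$ and $E(x+s_d)\le C\xi E(x)$. Since $f(x+\hat s)\ge f(x^*)$,

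$$f(x)-f(x+s_d)\ge(1-C\xi)\,[f(x)-f(x^*)]\ge\tau_s\,[f(x)-f(x+\hat s)].$$

So the dogleg is accepted. At a large $k$ where the test fails, Lemma 3.1 gives $x_i^{k+1}=x_i^k(1-t_kg_i^k)$.

In both cases (3.3) holds. By Lemma 3.3, $g^k_{\mathcal A}\to\hat z_{\mathcal A}>0$. Thus the test passes and the dogleg is accepted for all large $k$, a contradiction.

Hence $t_k$ is eventually a constant $t>0$ and all later steps are doglegs. Now (4.5) gives $e_{k+1}\le Ct^{-3}e_k^2$.

Finally, $g^k$ satisfies the linear equations defining $\mathcal Z$ up to $O(e_k)$, so it is within $O(e_k)$ of $\mathcal Z$. The nearest point is eventually nonnegative, because $g^k_{\mathcal A}\ge t$. ∎

## 5. The Rate of Convergence without the Dogleg

Call a sequence of interior points $x^k\to x^*$ a *Newton sequence* if, for every $k$,

$$g^k_{\mathcal A}\ge0,\qquad x^{k+1}=x^k+\alpha_kd^k,$$

where $d^k$ is a Newton direction at $x^k$ and $\alpha_k>0$ is arbitrary. By Lemma 4.1, the sign condition is the one that IPTR imposes near a strong local minimizer.

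For the lower bound we take $b=0$ and

$$\mathcal K=\{x\ge0:Ax=0\},\qquad f(x)=c^Tx+\tfrac12(h^Tx)^2,\quad c>0.\tag{5.1}$$

Then (A1) holds, and $x^*=0$ is a strong local minimizer at which all bounds are active. Put

$$\mu=c^Tx\asymp e,\qquad q=\frac{h^Tx}{\mu},\qquad\tilde h=h-qc,\qquad\chi^2=\frac{\|X^{1/2}\Pi(x)\tilde h\|^2}{\mu}.$$

The quantity $q^2$ is the curvature of $f$ along $x/\mu$. The next lemma shows that no step of a Newton sequence can reduce it.

**Lemma 5.1.** *Let $\{x^k\}$ be a Newton sequence for (5.1) with $q_0\ne0$. Then*

$$\frac{q_{k+1}}{q_k}\ge1+\kappa\,\alpha_k\chi_k^2\,\frac{\mu_k^2}{\mu_{k+1}}.\tag{5.2}$$

*If the convergence is Q-superlinear, then $\alpha_k\to1$.*

*Proof.* Let $\ell=h^Tx$, which is nonzero by induction. Since $g\ge0$, we have $M=hh^T+X^{-1}G$ and $0\preceq M\preceq CX^{-1}$. Also

$$Mx\equiv c+2\ell h,\qquad Md\equiv-c-\ell h.\tag{5.3}$$

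So $p=(1+2\ell q)d+(1+\ell q)x$ lies in $\ker A$ and satisfies $Mp\equiv\ell\tilde h$. As $\tilde h^Tx=0$,

$$p^TMp=\ell(1+2\ell q)\,\tilde h^Td.$$

The vector $y=X\Pi(x)\tilde h\in\ker A$ satisfies $y^T\tilde h=y^TX^{-1}y=\mu\chi^2$. By the Cauchy–Schwarz inequality,

$$(\ell\mu\chi^2)^2=(y^TMp)^2\le C\mu\chi^2\,p^TMp.$$

Hence $p^TMp\ge\kappa\ell^2\mu\chi^2$. On the other hand,

$$\frac{q_{k+1}}{q}-1=\frac{\alpha\,\tilde h^Td}{q\,\mu_{k+1}}=\frac{\alpha\,p^TMp}{\ell q(1+2\ell q)\,\mu_{k+1}}.$$

Since $\ell q=\ell^2/\mu$ is positive and bounded, (5.2) follows.

By (5.3) and the symmetry of $M$, we have $c^Td+2\ell h^Td=-\mu-\ell^2$. Therefore

$$(h^Td)^2\le d^TMd=\mu+\ell^2+\ell h^Td.$$

As $\ell=O(\mu)$, this gives $h^Td=O(\mu^{1/2})$ and $c^Td=-\mu(1+o(1))$. Thus $\mu_{k+1}/\mu_k=1-\alpha_k(1+o(1))$, which proves the last assertion. ∎

**Theorem 5.2.** *Suppose that $\mathcal K$ contains a positive vector and has two distinct extreme rays whose supports intersect. Then there are $c>0$ and $h$, with $h^Tx$ not identically zero on $\mathcal K$, such that every Q-superlinearly convergent Newton sequence for (5.1) with $h^Tx^0\ne0$ satisfies*

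$$\sum_k\frac{e_k^2}{e_{k+1}}<\infty.\tag{5.4}$$

*Consequently, no Newton sequence with $h^Tx^0\ne0$ satisfies $e_{k+1}=O(e_k^2\log\log(1/e_k))$.*

*Proof.* Let $\mathcal V$ be the finite set of generators of extreme rays, normalized to have component sum $1$. We use three standard facts. A vector in $\ker A$ supported within $\operatorname{supp}v$, where $v\in\mathcal V$, is a multiple of $v$. Distinct generators therefore have incomparable supports. Each $u\in\mathcal K$ is a nonnegative combination of generators supported within $\operatorname{supp}u$.

Take distinct $\bar v,v'\in\mathcal V$ whose supports share an index $i$, and take $j\in\operatorname{supp}\bar v\setminus\operatorname{supp}v'$. Let $h^Tx$ be a nonzero multiple of $\bar v_jx_i-\bar v_ix_j$. Then

$$h^T\bar v=0,\qquad h^Tv'\ne0,\qquad\operatorname{supp}h\subseteq\operatorname{supp}\bar v.$$

Choose $c>0$ so that

$$c^T\bar v<\bar v_l\,c^Tv\quad\text{for all } l\in\operatorname{supp}\bar v \text{ and } v\in\mathcal V\setminus\{\bar v\},\tag{5.5}$$

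and so that the nonzero values among $h^Tv/c^Tv$, $v\in\mathcal V$, are distinct. Such a $c$ exists. Condition (5.5) holds near the indicator vector of the complement of $\operatorname{supp}\bar v$, and distinctness fails only on finitely many hyperplanes.

Let $\{x^k\}$ be a sequence as in the statement. The numbers $q_k$ are bounded because $c>0$. By Lemma 5.1, $q_k\to q_*\ne0$ and

$$\sum_k\chi_k^2\,\mu_k^2/\mu_{k+1}<\infty.$$

For (5.4) it remains to show that $\liminf\chi_k>0$. Suppose not, and pass to a subsequence along which

$$\chi_k\to0,\qquad x^k/\mu_k\to u,\qquad\Pi(x^k)\tilde h^k\to\zeta,\qquad g^k\to z.$$

Then $u\in\mathcal K\setminus\{0\}$, $\zeta\equiv h-q_*c$ and $U\zeta=0$. So each generator $v$ supported within $\operatorname{supp}u$ has $h^Tv/c^Tv=q_*$. By distinctness there is only one such $v$, and $u$ is a multiple of it. Since $h^Tv\ne0$, we have $v\ne\bar v$, and the supports of $v$ and $\bar v$ share an index $l$.

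We also have $z\ge0$ and $z\equiv c$. From $AX^kg^k=0$ we get $AUz=0$, so $Uz$ is a multiple of $u$. Thus $z$ is constant on $\operatorname{supp}v$, with value $z^Tv=c^Tv$. It follows that

$$c^T\bar v=z^T\bar v\ge\bar v_l\,c^Tv,$$

contradicting (5.5). This proves (5.4).

Finally, suppose that $e_{k+1}\le Ce_k^2\log\log(1/e_k)$ for large $k$. The convergence is then superlinear, so (5.4) holds and eventually $e_{k+1}\ge e_k^2$. Hence $\log\log(1/e_k)\le Ck$. But then $e_k^2/e_{k+1}\ge\kappa/k$, contradicting (5.4). ∎

The step rule (2.4) aims at a quadratic reduction in every Newton step. This has the following consequence.

**Corollary 5.3.** *For the problem*

$$\min\ x_1+3x_2+\tfrac12x_2^2\quad\text{subject to}\quad x_1+x_2-x_3=0,\ \ x\ge0,$$

*no sequence generated by IPTR converges Q-superlinearly to the solution.*

*Proof.* On $\ker A$ the objective is (5.1) with $c=\frac12(1,5,1)^T$ and $h=(-1,0,1)^T$. The generators are $\bar v=\frac12(1,0,1)^T$ and $v'=\frac12(0,1,1)^T$, and (5.5) reads $\frac12<\frac34$. So the conclusion of Theorem 5.2 holds, and $h^Tx=x_2>0$ at every interior point.

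Let $\pi=x_2/x_3$. Direct calculation gives

$$g_3=\tfrac12+\pi+\tfrac12\pi x_2,\qquad g_1=1-g_3,\qquad g_2=3+x_2-g_3.$$

Near the origin, $e\asymp x_3$ and every $x_i$ is below $\|\bar g\|$. Suppose that an IPTR sequence converges Q-superlinearly.

Consider a projected gradient step at large $k$. If $\pi\le\frac34$, positivity of $x_2^{k+1}$ forces

$$x_3^{k+1}/x_3^k>1-g_3/g_2\ge\tfrac27-o(1).$$

If $\pi>\frac34$, then $g_1<-\frac14$ and $\tilde x_1=-1$. So $\sigma\le\max(\tau_\sigma,\frac45)$, while $x_3^{k+1}\ge(1-\sigma)x_3^k$. Superlinear convergence therefore permits only finitely many such steps.

All later steps use $\Delta x_{tr}$. At these points $g\ge0$, $\gamma=1$ and $\pi<\frac12$. In particular, $x_2\le x_1\le x_3\le2x_1$. Since $g_2\ge2$, $g_3\ge\frac12$ and $p_1=p_3-p_2$ on $\ker A$,

$$p^TMp\ge\kappa\,p^TX^{-1}p\qquad(p\in\ker A).$$

The Newton direction thus has $\|X^{-1/2}d\|\le C\|\bar g\|\to0$. The radius is never reduced, so eventually $\Delta x_{tr}=d$, and a tail of $\{x^k\}$ is a Newton sequence.

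By (5.3), $r=x+d$ satisfies $r^TMr=x_2r_2$. Hence $\|X^{-1/2}r\|\le Cx_2^{3/2}$, and $|r_i|\le Cx_2x_i$ for each $i$. Therefore $\beta(d)=1+O(e)$ and $\sigma=1-O(e)$. This gives $e_{k+1}=O(e_k^2)$, contradicting Theorem 5.2. ∎

We return to the general problem (1.1) and show that (5.4) is sharp.

**Theorem 5.4.** *Let $x^*$ be a strong local minimizer near which $\nabla^2f$ is Lipschitz, and let $t\in(0,1]$. There is $\epsilon>0$ with the following property. Let $x^0$ be interior with $e_0\le\epsilon$ and $g^0_{\mathcal A}\ge2t$, and let $\omega_k>0$ satisfy $\sum1/\omega_k\le\epsilon$. Then the step lengths*

$$\alpha_k=1-\xi_k,\qquad\xi_k=\min(\omega_k\phi_k,\ \phi_k^{1/2}),$$

*generate a Newton sequence with $e_{k+1}\le C\min(\omega_ke_k^2,\ e_k^{3/2})$.*

*Proof.* Constants may depend on $t$, but not on $\epsilon$. If an iterate equals $x^*$, the sequence is constant from then on, so assume $\phi_k>0$. Put $\varepsilon_k=\phi_k/\xi_k=\max(1/\omega_k,\phi_k^{1/2})$.

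Suppose inductively that $g^j_{\mathcal A}\ge t$ and $e_j\le2^{-j}\epsilon$ for $j\le k$. We have $x^{k+1}-x^*=(1-\xi_k)r+\xi_k\Delta$. By Lemmas 4.1 and 4.2,

$$x_i^{k+1}=\xi_kx_i^k\,(1+O(\varepsilon_k))\quad(i\in\mathcal A),\qquad e_{k+1}\le C\xi_ke_k.\tag{5.6}$$

For small $\epsilon$, the new point is interior and $e_{k+1}\le e_k/2$.

The vector $y=\xi_k(X^{k+1})^{-1}X^kg^k$ is fixed by $\Pi(x^{k+1})$. It differs from $g^k$ by $O(\varepsilon_k)$ on $\mathcal A$ and by $O(e_k)$ on $\mathcal B$. Since $e_k=O(\varepsilon_k)$,

$$g^{k+1}=\Pi(x^{k+1})g^k+O(e_k)=g^k+O(\varepsilon_k).$$

Now $\sum_{j\le k}\varepsilon_j\le\epsilon+C\epsilon^{1/2}$, so $g^{k+1}_{\mathcal A}\ge t$ when $\epsilon$ is small. This completes the induction, and the rate follows from (5.6). ∎

For small $t$, admissible starting points exist arbitrarily close to $x^*$. To see this, start near $x^*$ and iterate (3.6) with $t_k=(k+k_0)^{-1/2}$ and $k_0$ large. By (2.5) and Lemma 4.1 this sequence converges to $x^*$, and Lemma 3.3 gives $g^k_{\mathcal A}\to\hat z_{\mathcal A}>0$.

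Given $a>0$, take $\omega_k=K(k+1)^{1+a}$ with $K$ large. The bound $e_{k+1}\le Ce_k^{3/2}$ implies $k=O(\log\log(1/e_k))$. Theorem 5.4 therefore gives

$$e_{k+1}=O\big(e_k^2\,(\log\log(1/e_k))^{1+a}\big),$$

whereas Theorem 5.2 excludes $a=0$ for its problems and starting points.

The hypothesis on the rays in Theorem 5.2 is also necessary. Suppose their supports are pairwise disjoint, and let the apex be a strong local minimizer of an $f$ with locally Lipschitz Hessian. The generators span $\ker A$, and $Xg\in\ker A$, so $g$ equals the constant $\nabla f(x)^Tv$ on the support of each $v\in\mathcal V$. Hence $g\ge t$ near the apex for some $t>0$. With $\xi_k=\omega\phi_k$ and $\omega$ a large constant, (5.6) then gives Q-quadratic convergence from every nearby interior point.

## 6. Concluding Remarks

In [9] the projected gradient is needed only for global convergence. With nonunique multipliers it also matters for the local rate. Newton steps alone can be forced below Q-quadratic convergence by the sign condition. A gradient term of size $O(e_k^2)$ in each step removes that obstruction at every strong local minimizer with a locally Lipschitz Hessian.

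The lower bound is proved for cones and for Newton steps that respect the sign test. Theorem 4.3 still needs one strictly complementary multiplier, and its constant depends on the final value of $t_k$. For nonconvex degenerate problems we have not shown that nonisolated limit points are KKT points. The rule for reducing $t_k$ was chosen to keep the proofs short, and the algorithm has not been tested numerically.
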